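# A Sharp Barrier for Maximum Mean Discrepancy Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbel, Korba, Salim and Gretton showed that gradient descent on the maximum mean discrepancy (MMD) converges up to a barrier. Their barrier depends on the unknown trajectory, and they left open its size in terms of the diameter of the target. We determine this size for a class of smooth kernels that includes the multiquadrics. Consider a target of spread $R$ and skewness $s$, and a kernel of bandwidth $\sigma$. From every initial distribution, descent with an arbitrarily small noise injection brings the squared MMD down to $C(1+s^2)^2(R/\sigma)^8$ at a polynomial rate. Nothing is assumed about the trajectory, and $C$ does not depend on the dimension. Without noise, the same level is reached from an open dense set of initial distributions. In dimension at least three, the exponent $8$ is optimal.

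## 1 Introduction

We study how close the Wasserstein gradient flow of $\mathcal F(\nu)=\frac12\mathrm{MMD}^2(\mu,\nu)$ comes to a target $\mu$ when the kernel is smooth. Arbel et al. [1] introduced this flow and proved that its Euler scheme satisfies
$$\mathcal F(\nu_n)\le \frac{W_2^2(\nu_0,\mu)}{2\gamma n}-\bar K$$
[1, Theorem 6]. The barrier $-\bar K$ averages a convexity defect along geodesics from the iterates to $\mu$, so it cannot be evaluated in advance. Motivated by a result of Bottou et al. [5] for the 1-Wasserstein distance, they raised the question of a tight barrier in terms of the target diameter. Their two global convergence results also depend on the trajectory. One assumes that a negative Sobolev distance stays bounded [1, Proposition 7]. The other assumes a gradient dominance inequality at every step of a noisy scheme [1, Proposition 8].

Later guarantees for general targets and smooth kernels keep a condition of the second kind [7, 12]. Unconditional results are known in special settings. The Coulomb flow on the torus converges globally [6, 8], while smoother Sobolev kernels give local convergence to positive targets [8]. Lin and Rigollet [16] prove global convergence to the uniform measure on a closed manifold. For the nonsmooth kernels $-|x|^q$, convergence to the target is obtained in [18] under uniform-in-time moment and density bounds. Benign landscapes are known for some Gaussian parametric models [4] and for weighted particles on the line [17]. To our knowledge, the size of the barrier for general targets has not been determined.

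Our main contribution is a barrier that depends on the target alone, together with a matching lower bound. At unit bandwidth, first-order information gives a barrier of order $R^4$ (Proposition 2). No bound valid for all noise-free trajectories, such as [1, Theorem 6], can give a smaller order. Second-order information lowers the barrier to $(1+s^2)^2R^8$ (Theorem 3). The noisy scheme of [1] reaches this level from every initialization (Theorem 5), and the noise-free scheme reaches it from generic ones (Theorem 6). For $d\ge3$, both schemes can be trapped at order $R^8$ from an open set of initializations (Theorem 4). Unconditional global convergence is therefore false for every kernel considered here.

The unconditional upper bounds require a kernel that confines the particles. For bounded kernels, such as the Gaussian, we obtain the same exponent in terms of the fourth moment of the iterates (Proposition 7). The lower bound covers these kernels too.

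The proofs draw on several earlier ideas. A wide kernel compares moments one order at a time, as the likelihood of a Gaussian mixture does at high noise [10, 13]. The second-order points of a cubic polynomial form a convex set [3], and our Lemma 10 is a quantitative statement in that spirit. The lower bound starts from a quartic with ten real zeros, of the kind studied in [9, 14]. To leave saddle points we adapt the coupling argument of Jin et al. [11]; a different perturbation of Wasserstein flows is analyzed in [21].

## 2 The MMD flow for radial kernels

### 2.1 Kernels and targets

**Kernels.** For a nonzero positive measure $\pi$ on $(0,\infty)$ and $x,y\in\mathbb R^d$, set
$$\psi(x)=\int(1-e^{-t|x|^2/2})\,\pi(dt),\qquad k(x,y)=\psi(x)+\psi(y)-\psi(x-y).$$
We always assume **(A)** below, and we say when **(B)** is used.

**(A)** $\int te^{ct}\pi(dt)<\infty$ for some $c>0$.

**(B)** $\pi(dt)=t^{-1-a}\vartheta(t)\,dt$, with $0<a<1$ and $\vartheta$ non-increasing.

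These kernels are characteristic and satisfy the smoothness assumptions of [1]. If $\pi$ is finite, $k$ gives the same MMD and the same flow as $\int e^{-t|x-y|^2/2}\pi(dt)$. Hence **(A)** covers the Gaussian, inverse multiquadric and rational quadratic kernels. Both assumptions hold for the multiquadrics $\psi(x)=(1+|x|^2)^a-1$, for which $\vartheta(t)\propto e^{-t/2}$. The case $a=1/2$ is a smoothed distance kernel; see [19] for another such smoothing.

We write $m_j=\int t^j\pi(dt)$ and $L=m_1$. We denote the MMD by $\|\nu-\mu\|$ and the witness function by $f_{\mu,\nu}=\int k(\cdot,y)\,d(\nu-\mu)(y)$. **The constants $C,c>0$ depend only on $\pi$**, and may change from line to line.

**Targets.** Let $Y\sim\mu$ have a finite fourth moment and covariance $\Sigma$. The dynamics commute with translations, so in all upper bounds we take $\mathbb EY=0$. Put $Z=\Sigma^{-1/2}Y$, using the pseudo-inverse if necessary, and define
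$$R=(\mathbb E|Y|^4)^{1/4},\qquad s=\|\mathbb E Z^{\otimes3}\|_{HS},\qquad \mathfrak b(\mu)=\min\{R^2,\;R^3,\;(1+s^2)R^4\}.$$
The spread $R$ is at most the diameter of the support. The number $s^2$ is Mardia's skewness. It is affine invariant and vanishes for centrally symmetric targets. For a kernel of bandwidth $\sigma$, rescaling replaces $R$ by $R/\sigma$ and leaves $s$ unchanged.

### 2.2 Euler scheme with noise injection

Given $X_0\sim\nu_0\in\mathcal P_2(\mathbb R^d)$, the scheme of [1] is
$$X_{n+1}=X_n-\gamma\nabla f_n(\tilde X_n),\qquad \tilde X_n=X_n+\beta_nU_n. \tag{1}$$
Here $f_n=f_{\mu,\nu_n}$, $\nu_n$ is the law of $X_n$, and the $U_n$ are independent standard Gaussians. The choice $\beta_n=0$ is the Euler scheme of the flow. Throughout, $0<\gamma\le1/(6L)$.

**Proposition 1.** *With $D_n=\mathbb E|\nabla f_n(\tilde X_n)|^2$,*
$$\mathcal F(\nu_{n+1})\le(1+Cd\beta_n^2)\mathcal F(\nu_n)-\tfrac\gamma4D_n .$$

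This is a form of the descent estimates in [1]. We include the short proof in Appendix A.

## 3 The barrier of the MMD flow

### 3.1 A first-order barrier

Under **(B)**, contracting both measures towards a point decreases their MMD at a definite rate. This already gives a barrier that is independent of the trajectory.

**Proposition 2.** *Assume **(B)** and $\beta_n=0$. For every $\nu_0\in\mathcal P_2(\mathbb R^d)$,*
$$\mathcal F(\nu_n)\le\frac{\mathbb E|X_0|^2+4\gamma\mathcal F(\nu_0)}{2a\gamma n}+CR^4 .$$
*If $\mu=\frac12(\delta_{Rv}+\delta_{-Rv})$ with $|v|=1$ and $R\le1$, then $\delta_0$ is a fixed point and $\mathcal F(\delta_0)\ge cR^4$.*

The proof is in Appendix A. To go below $R^4$ we must exclude such fixed points, which we do through the Hessian of the witness function.

### 3.2 A second-order barrier

**Definition 1.** Let $\nu\in\mathcal P_2(\mathbb R^d)$, $f=f_{\mu,\nu}$, $\varepsilon=\|\nu-\mu\|$ and $\delta>0$. Set
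$$V(\nu)=\int x\cdot\nabla f\,d\nu,\qquad G=\{x:\ |\nabla f(x)|\le\varepsilon\delta^3,\ \nabla^2f(x)\succeq-\varepsilon\delta^2I\}.$$
We call $\nu$ *$\delta$-stationary* if $\nu(G^c)\le\delta^4$ and $V(\nu)\le\varepsilon\delta^4$.

**Theorem 3.** *Let $\nu$ be $\delta$-stationary.*

*(i) Under **(B)**, $\|\nu-\mu\|\le C\,\mathfrak b(\mu)+C(1+s^2)\delta^4$.*

*(ii) Under **(A)** alone, $\|\nu-\mu\|\le C(1+s^2)\big(R^4+\int|x|^4d\nu+\delta^4\big)$.*

The proof is in Appendix B. It first reduces the problem to bounding $\mathbb E\,D^3f(0)[Y,Y,Y]$. The third derivative is small along differences of points of $G$. Since $\nu$ has nearly the covariance of $\mu$, these differences span all the directions that matter.

Lemma 9 below gives an interpretation. An MMD of order $R^4$ means that the moments of order $j\le3$, smoothly truncated at the bandwidth, are matched to $O(R^4)$. Their natural size is $R^j$.

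### 3.3 A matching lower bound

The argument stops at the third moment, because a quartic witness function can trap the particles.

**Theorem 4.** *Let $d\ge3$. For every sufficiently small $h>0$ there are a target $\mu$ with $ch\le R\le Ch$ and $s\le C$, a nonempty $W_2$-open set $\mathcal O\subset\mathcal P_2(\mathbb R^d)$, and $\beta_*>0$ such that*
$$\inf_n\mathcal F(\nu_n)\ge cR^8\qquad\text{whenever }\nu_0\in\mathcal O\text{ and }\textstyle\sum_n\beta_n^2\le\beta_*^2 .$$
*The target can be chosen with ten atoms and diameter at most $Ch$, or with a smooth positive density.*

The construction is in Appendix C and does not use **(B)**. Being open, $\mathcal O$ contains smooth positive densities, and it contains $N$-point empirical measures for every large $N$.

## 4 Descending to the barrier

### 4.1 The noisy update

The next theorem removes the dependence on the trajectory from both [1, Theorem 6] and [1, Proposition 8]. The price is the barrier, which Theorem 4 shows to be necessary.

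**Theorem 5.** *Assume **(B)**. Suppose that $d\sum_n\beta_n^2\le1$ and $\beta_n\ge\beta(n+1)^{-p}$ for some $\beta,p>0$. Then for every target with a finite fourth moment, every $\nu_0\in\mathcal P_2(\mathbb R^d)$ and every $n\ge1$,*
$$\mathcal F(\nu_n)\le C\,\mathfrak b(\mu)^2+Kn^{-1/5}\le C(1+s^2)^2R^8+Kn^{-1/5}.$$
*The constant $K$ depends on $\pi,d,\mu,\nu_0,\gamma$ and the noise schedule, but not on $n$.*

For example, $\beta_n=\beta/(n+1)$ is admissible for every sufficiently small $\beta>0$, whatever the target. The proof, in Appendix D.1, finds an iterate that is either already accurate or $\delta$-stationary, with $\delta=n^{-1/40}$.

### 4.2 The noise-free particle scheme

If $\beta_n=0$ and $\nu_0=\frac1N\sum_i\delta_{x_i}$, then (1) is gradient descent on $N$ particle positions. The target may itself be an empirical measure.

**Theorem 6.** *Assume **(B)** and $\beta_n=0$.*

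*(i) For every $N$ and Lebesgue-almost every $(x_1,\dots,x_N)$, the particles converge and*
$$\lim_n\mathcal F(\nu_n)\le C\,\mathfrak b(\mu)^2+C(1+s^2)^{2/3}N^{-4/3}.$$

*(ii) For every $\nu_0$ in an open dense subset of $(\mathcal P_2(\mathbb R^d),W_2)$, we have $\lim_n\mathcal F(\nu_n)\le C\,\mathfrak b(\mu)^2$.*

Without **(B)** we do not control distant particles, and their fourth moment enters the bound.

**Proposition 7.** *Assume only **(A)**, and let $Q^4=\sup_n\int|x|^4d\nu_n$. Theorems 5 and 6(i) hold for trajectories with $Q<\infty$, with $\mathfrak b(\mu)$ replaced by $(1+s^2)(R^4+Q^4)$.*

Both results are proved in Appendix D.

## 5 Conclusion

For multiquadric and similar kernels in dimension $d\ge3$, and for targets of bounded skewness, the worst-case barrier of MMD descent has exact order $(R/\sigma)^8$ as $R/\sigma\to0$. The bounds are informative when the bandwidth exceeds the spread of the target. We have not determined the optimal dependence on $s$, the optimal rate in $n$, or the exponent for $d\le2$. We also do not know whether every absolutely continuous initialization reaches the barrier without noise.

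---

Appendix A collects basic estimates and proves Propositions 1 and 2. Appendix B proves Theorem 3, and Appendix C proves Theorem 4. Appendix D treats the two algorithms.

## A Basic estimates

Write $f=f_{\mu,\nu}$, $\rho=\nu-\mu$ and $\varepsilon=\|\rho\|$. Unmarked norms of matrices and derivatives are operator norms.

Let $\Lambda=\int\mathcal N(0,tI)\,\pi(dt)$, and regard $L^2(\Lambda;\mathbb C)$ as a real Hilbert space. The map $\Phi(x)=(\omega\mapsto e^{i\omega\cdot x}-1)$ is a smooth feature map for $k$. Hence
$$f=\Big\langle\Phi(\cdot),\int\Phi\,d\rho\Big\rangle=\text{const}-\psi*\rho,$$
$$\varepsilon^2=\int f\,d\rho=\int|\hat\rho|^2d\Lambda=\int\|\rho\|_t^2\,\pi(dt),$$
where $\|\cdot\|_t$ is the MMD for the kernel $e^{-t|x-y|^2/2}$.

For unit vectors $v_i$, Hölder's inequality gives $\|D^j\Phi(x)[v_1,\dots,v_j]\|^2\le(2j-1)!!\,m_j$. Also $\|\nabla^2\psi\|\le L$. Therefore
$$\|D^jf\|\le C\varepsilon\ \ (1\le j\le5),\qquad\|\nabla^2f\|\le2L,\qquad\|\mathrm{law}X-\mathrm{law}X'\|\le\sqrt L\,\mathbb E|X-X'|. \tag{2}$$
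The first bound also applies to a difference of witness functions, with $\|\rho-\rho'\|$ in place of $\varepsilon$. Finally,
$$\mathcal F(\nu')=\mathcal F(\nu)+\int f\,d(\nu'-\nu)+\tfrac12\|\nu'-\nu\|^2. \tag{3}$$

*Proof of Proposition 1.* By (2) and (3),
$$\mathcal F(\nu_{n+1})\le\mathcal F(\nu_n)-\gamma\,\mathbb E\,\nabla f_n(X_n)\cdot\nabla f_n(\tilde X_n)+\tfrac32L\gamma^2D_n .$$
Now use $u\cdot v\ge\frac12|v|^2-\frac12|u-v|^2$, the bound $\mathbb E|\nabla f_n(\tilde X_n)-\nabla f_n(X_n)|^2\le Cd\beta_n^2\mathcal F(\nu_n)$, and $\gamma\le1/(6L)$. ∎

**Lemma 8.** *Under **(B)**, $\int x\cdot\nabla f\,d\rho\ge a\varepsilon^2$. Consequently $V(\nu)\ge a\varepsilon^2-C\varepsilon R^2$.*

*Proof.* Let $E(\lambda)=-\iint\psi(\lambda(x-y))\,d\rho\,d\rho$. Since $\nabla\psi$ is odd and Lipschitz, $E'(1)=2\int x\cdot\nabla f\,d\rho$. For $\lambda\ge1$,
$$E(\lambda)=\lambda^{2a}\int\|\rho\|_t^2\,t^{-1-a}\vartheta(t/\lambda^2)\,dt\ge\lambda^{2a}E(1).$$
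Thus $E'(1)\ge2a\varepsilon^2$. For the second claim, $\mathbb EY=0$ and (2) give $|\mathbb E\,Y\cdot\nabla f(Y)|\le C\varepsilon R^2$. ∎

Fix an interval $J=[t_0,2t_0]$ with $t_0>0$ and $\pi(J)>0$. Under **(B)**, choose it so that $\vartheta(4t_0)>0$. Let $\mathbb E_t$ denote the average over $t\sim\pi|_J/\pi(J)$, and put $\chi(x)=\mathbb E_t\,e^{-t|x|^2/2}$. Then $0\le1-\chi\le C|x|^2$, and $|x|^j\chi\le C$ for $0\le j\le4$.

**Lemma 9.** *For $|v|=1$ and $0\le j\le3$,*
$$\Big|\int(v\cdot x)^j\chi\,d\rho\Big|\le C\varepsilon,\qquad\int|x|^2\chi\,d\nu\le C\int(1-\chi)\,d\nu\le C(R^2+\varepsilon).$$
*Under **(B)**, also $\int|x|^4\chi\,d\nu\le C(R^4+\varepsilon)$.*

*Proof.* In the Gaussian RKHS with parameter $t$, the function $(v\cdot x)^je^{-t|x|^2/2}$ has norm $(j!/t^j)^{1/2}$ [20, Section 4.4]. Cauchy–Schwarz gives $\mathbb E_t\|\rho\|_t\le C\varepsilon$, which proves the first claim. The second follows from the case $j=0$ and $ue^{-u}\le1-e^{-u}$.

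Under **(B)**, the density of $\pi$ is bounded above and away from zero on $[t_0,4t_0]$, so $\mathbb E_t\|\rho\|_{2t}\le C\varepsilon$ as well. Expanding the square in $\chi_2=\mathbb E_t(1-e^{-t|x|^2/2})^2$ then gives $|\int\chi_2\,d\rho|\le C\varepsilon$. We conclude with $u^2e^{-u}\le(1-e^{-u})^2\le u^2$. ∎

*Proof of Proposition 2.* Lemma 8 gives $V(\nu_j)\ge a\mathcal F(\nu_j)-CR^4$. Moreover,
$$\mathbb E|X_{j+1}|^2=\mathbb E|X_j|^2-2\gamma V(\nu_j)+\gamma^2D_j .$$
Sum over $j<n$. By Proposition 1, $\mathcal F(\nu_j)$ is non-increasing and $\gamma\sum_jD_j\le4\mathcal F(\nu_0)$, which gives the bound. In the example, $\nabla f(0)=0$ by symmetry, and Lemma 9 with $j=2$ gives $\varepsilon\ge cR^2$. ∎

## B Second-order stationary measures

We may assume $\varepsilon>0$. Put $\Gamma=\mathbb E\,D^3f(0)[Y,Y,Y]$.

### B.1 Control of the third derivative

**Lemma 10.** *Let $x_0,x_1,x_2,x_3\in G$, $v_i=x_i-x_0$ and $r_i=\max(|v_i|,\delta)$. Then*
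$$|D^3f(x_0)[v_1,v_2,v_3]|\le C\varepsilon\,r_1r_2r_3\max_ir_i .$$

*Proof.* Divide $f$ by $\varepsilon$ and order the points so that $r_1\le r_2\le r_3$. Let $H_i=\nabla^2f(x_i)$ and $T=D^3f(x_0)$. Taylor's formula and the gradient bound on $G$ give
$$H_0v_i+\tfrac12T[v_i,v_i,\cdot]=O(r_i^3), \tag{4}$$
$$H_i=H_0+T[v_i,\cdot,\cdot]+O(r_i^2). \tag{5}$$
Together they imply $H_0[v_i,v_i]+H_i[v_i,v_i]=O(r_i^4)$. Each term is at least $-r_i^4$, so each is $O(r_i^4)$. Cauchy–Schwarz for the positive semidefinite form $H_0+\delta^2I$ yields
$$H_0[v_i,v_j]=O(r_i^2r_j^2).$$

Pairing (4) with $v_3$ now gives $T[v_i,v_i,v_3]=O(r_i^2r_3^2)$. By (5), $H_3[v_i,v_i]=O(r_i^2r_3^2)$. Cauchy–Schwarz for $H_3+\delta^2I$ gives $H_3[v_1,v_2]=O(r_1r_2r_3^2)$. Using (5) once more,
$$T[v_1,v_2,v_3]=H_3[v_1,v_2]-H_0[v_1,v_2]+O(r_1r_2r_3^2)=O(r_1r_2r_3^2).\qquad∎$$

**Lemma 11.** *Let $r\ge\max(R,\delta)$ and $q=\varepsilon+r^4$. Suppose that*
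$$\nu(G^c)\le\delta^4,\qquad\varepsilon\le Cr^2,\qquad\int|x|^4\chi\,d\nu\le Cq .$$
*If $r\le r_0$ for a sufficiently small constant $r_0\le1$, then $|\Gamma|\le C\varepsilon(r^4+sr^2\sqrt q)$.*

*Proof.* **Comparison of covariances.** Let $\nu'=\chi\mathbf 1_G\,\nu$. By Lemma 9, its mass lies in $[\frac12,1]$ and $\int|x|^2d\nu'\le Cr^2$. So there is $x_0\in G$ with $|x_0|\le Cr$.

Removing $G^c$ changes the integrals in Lemma 9 by at most $C\delta^4$. Thus, for $|v|=1$,
$$\Big|\int v\cdot x\,d\nu'\Big|\le C(q+r^3)\le C\sqrt q,\qquad\int(v\cdot x)^2d\nu'\ge v^\top\Sigma v-Cq .$$
Define $S=\int(x-x_0)(x-x_0)^\top d\nu'$. Minimizing over the center gives
$$v^\top Sv\ge\int(v\cdot x)^2d\nu'-2\Big(\int v\cdot x\,d\nu'\Big)^2 .$$
Hence $\Sigma\preceq S+\kappa I$ with $\kappa=Cq$.

**Averaging Lemma 10.** Let $T=D^3f(x_0)$ and $\ell(x)=\max(|x-x_0|,\delta)$. We have $\int\ell^2d\nu'\le Cr^2$ and $\int\ell^4d\nu'\le Cq$. Therefore
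$$\|T\circ(S^{1/2})^{\otimes3}\|_{HS}^2=\int T[x_1-x_0,x_2-x_0,x_3-x_0]^2\,d\nu'^{\otimes3}\le C\varepsilon^2r^4q. \tag{6}$$

**Passing to the target.** Split $\Sigma^{1/2}=A_0+A_1$, where
$$A_0=S(S+\kappa I)^{-1}\Sigma^{1/2},\qquad A_1=\kappa(S+\kappa I)^{-1}\Sigma^{1/2}.$$
Since $\|(S+\kappa I)^{-1/2}\Sigma^{1/2}\|\le1$, we have $A_0=S^{1/2}M$ with $\|M\|\le1$, and $\|A_1\|\le\sqrt\kappa$. Also $\|A_0\|_{HS}\le\|\Sigma^{1/2}\|_{HS}\le R$. By (6),
$$|\mathbb E\,T[A_0Z,A_0Z,A_0Z]|\le Cs\varepsilon r^2\sqrt q .$$

The difference between $\mathbb E\,T[Y,Y,Y]$ and this expectation is a sum of three terms $\langle T,W\rangle$, where
$$W=(A_1\otimes A'\otimes A'')\,\mathbb EZ^{\otimes3},\qquad A',A''\in\{A_0,\Sigma^{1/2}\}.$$
The tensor $W$ has Hilbert–Schmidt norm at most $s\sqrt\kappa R^2$. So does each of its three contractions over a pair of indices, because $\|A_1^\top A'\|_{HS},\|A_1^\top A''\|_{HS}\le\sqrt\kappa R$ and $\|A'^\top A''\|_{HS}\le R^2$. If $\bar W$ is the symmetrization of $W$, Wick's formula gives
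$$\langle T,W\rangle^2\le\varepsilon^2\int\langle\omega^{\otimes3},W\rangle^2d\Lambda=\varepsilon^2m_3\big(6\|\bar W\|_{HS}^2+9|\mathrm{tr}\,\bar W|^2\big)\le C\varepsilon^2s^2qR^4 .$$
Finally, replacing $T$ by $D^3f(0)$ costs at most $C\varepsilon|x_0|R^3\le C\varepsilon r^4$. ∎

### B.2 Proof of Theorem 3

**Part (i).** Lemma 8 and $V(\nu)\le\varepsilon\delta^4$ give
$$\varepsilon\le C(R^2+\delta^4). \tag{7}$$
We now apply to $f$ the Ornstein–Uhlenbeck operator of $\mathcal N(0,\Sigma)$, as in Stein's method. Observe that
$$\int\Sigma:\nabla^2f\,d\rho=-\int\omega^\top\Sigma\omega\,|\hat\rho|^2d\Lambda\le0 .$$
The same sign, for the Laplacian, drives the entropy argument of [16]. With Lemma 8 we get
$$V(\nu)-\int\Sigma:\nabla^2f\,d\nu\ \ge\ a\varepsilon^2+\mathbb E\big[Y\cdot\nabla f(Y)-\Sigma:\nabla^2f(Y)\big].$$
Expand the expectation at $0$. The terms linear in $Y$ vanish and the Hessian terms cancel, leaving $\frac12\Gamma+O(\varepsilon R^4)$. Since $\nu(G^c)\le\min(1,\delta^4)\le\delta^2$ and $\mathrm{tr}\,\Sigma\le R^2$, the left side is at most $\varepsilon\delta^4+C\varepsilon\delta^2R^2$. With $r=\max(R,\delta)$, this proves
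$$\varepsilon^2\le C|\Gamma|+C\varepsilon r^4. \tag{8}$$
The trivial bound $|\Gamma|\le C\varepsilon R^3$, together with (7), gives $\varepsilon\le C\min(R^2,R^3)+C\delta^4$.

It remains to show that $\varepsilon\le C(1+s^2)r^4$. If $r>r_0$, this follows from (7). Otherwise (7) and Lemma 9 verify the hypotheses of Lemma 11. Then (8) gives
$$q\le Cr^4+Csr^2\sqrt q,\qquad\text{and hence}\qquad\varepsilon\le q\le C(1+s^2)r^4. \tag{9}$$

**Part (ii).** Assume $\int|x|^4d\nu<\infty$ and let $r^4=\max(R^4,\delta^4,\int|x|^4d\nu)$. We have
$$f(x)-f(0)\le x\cdot\nabla f(x)+C\varepsilon|x|^2,\qquad\mathbb Ef(Y)-f(0)\ge-C\varepsilon R^2 .$$
Since $\varepsilon^2=\int f\,d\rho$, it follows that $\varepsilon\le\delta^4+Cr^2$. We may therefore assume $r\le r_0$. The hypotheses of Lemma 11 then hold, and it suffices to prove (8).

Let $b=\int x\,d\nu$. Lemma 9 gives $|b|\le C(\varepsilon+r^3)\le Cr^2$. Expanding $\nabla f$ and $\nabla^2f$ at $0$, we find that their $\nu$-averages differ from their values at $0$ by $O(\varepsilon r^2)$. By (2) and $\nu(G^c)\le\delta^4$, this gives
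$$|\nabla f(0)|\le C\varepsilon r^2,\qquad\nabla^2f(0)\succeq-C\varepsilon r^2I .$$
Thus $\mathbb Ef(Y)-f(0)\ge\Gamma/6-C\varepsilon r^4$.

For the integral against $\nu$, we use a formula that is exact for cubic polynomials:
$$f(x)-f(0)=\tfrac13x\cdot\nabla f(0)+\tfrac23x\cdot\nabla f(x)-\tfrac16\nabla^2f(x)[x,x]+O(\varepsilon|x|^4).$$
Each term on the right has $\nu$-integral at most $C\varepsilon r^4$. For the Hessian term, use the definition of $G$ and $\int_{G^c}|x|^2d\nu\le\delta^2r^2$. Subtracting the two estimates proves (8), and (9) follows. ∎

## C A trap of order $R^8$

### C.1 A quartic with ten local minima

Let $\mathcal U$ be the space of polynomials of degree at most $4$ on $\mathbb R^3$.

**Lemma 12.** *There is $p\in\mathcal U$ with $\Delta^2p=240$ and ten nondegenerate local minima $z_1^*,\dots,z_{10}^*$, such that no nonzero $u\in\mathcal U$ has $u=0$ and $\nabla u=0$ at all ten points.*

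*Proof.* In coordinates $(x,y,z)$, let
$$P=(x^2+y^2+z^2-4)^2-16xyz+5(x^2y^2+y^2z^2+z^2x^2).$$
Let $\mathcal S$ consist of the six points $\pm2e_i$ and the four points of $\{\pm1\}^3$ with $xyz=1$. Both $P$ and $\nabla P$ vanish on $\mathcal S$. The Hessian has eigenvalues $8,32,72$ at the first six points and $12,12,48$ at the other four. We claim that, for $u\in\mathcal U$:

(a) if $\nabla u=0$ on $\mathcal S$, then $u(2e_1)=u(-2e_1)$;

(b) if also $u=0$ on $\mathcal S$, then $u\in\mathbb RP$.

The group of even sign changes preserves $\mathcal S$, so these hypotheses pass to the four isotypic components of $u$. The component containing $x$ is spanned by $x,x^3,xy^2,xz^2,yz,x^2yz,y^3z,yz^3$. An element of it that is critical at all the $\pm2e_i$ has the form
$$c_1x(x^2+3y^2+3z^2-12)+c_2x^2yz+c_3yz(y^2+z^2-4).$$
Criticality at $(1,1,1)$ gives $-3c_1+2c_2=6c_1+c_2=0$, so $c_1=c_2=0$. The remaining term vanishes on the axes and equals $-2c_3$ at $(1,1,1)$. The components containing $y$ and $z$ behave in the same way, and the invariant component takes equal values at $\pm2e_1$. This proves (a), and shows that $u$ is invariant in case (b).

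In case (b), subtract a multiple of $P$ so that $u(0)=0$. On each axis $u$ then has five zeros counted with multiplicity, so it vanishes there. Hence
$$u=c_0xyz+c_1y^2z^2+c_2x^2z^2+c_3x^2y^2 .$$
With $\bar c=c_1+c_2+c_3$, the conditions at $(1,1,1)$ read $c_0+\bar c=0$ and $c_0+2(\bar c-c_i)=0$ for $i=1,2,3$. They force $u=0$, which proves (b).

For small $t$, the polynomial $P+tx$ has ten nondegenerate local minima $z_i(t)$, within $O(t)$ of $\mathcal S$. We show that $p=P+tx$ works for all small $t\ne0$. Otherwise there are nonzero $t_k\to0$ and nonzero $u_k\in\mathcal U$ that vanish together with their gradients at all the $z_i(t_k)$.

Fix a complement $\mathcal U'$ of $\mathbb RP$. By (b) and compactness, we can normalize $u_k=P+v_k$ with $v_k\in\mathcal U'$. Evaluation of values and gradients on $\mathcal S$ is injective on $\mathcal U'$, and remains uniformly so at nearby points. Since
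$$P(z_i(t))=O(t^2),\qquad\nabla P(z_i(t))=-te_1,$$
we get $v_k=O(t_k)$. Any limit point $v$ of $v_k/t_k$ satisfies $v=0$ and $\nabla v=e_1$ on $\mathcal S$. Then $v-x$ contradicts (a). ∎

### C.2 Realizing the quartic as a witness function

**Lemma 13.** *For $d\ge3$ and small $h>0$, there are ten-atom probability measures $\mu,\nu^*$ supported in $B(0,Ch)$ such that $R\ge ch$, $s\le C$ and $\|\nu^*-\mu\|\ge ch^4$. Moreover, every atom of $\nu^*$ is a nondegenerate local minimum of $f_{\mu,\nu^*}$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}$, and let $\alpha\in\mathbb N^3$ range over $1\le|\alpha|\le4$. The functions $(i\omega)^\alpha=\partial^\alpha\Phi(0)$ are linearly independent in $L^2(\Lambda)$. Let $\mathcal W$ be their real span and $\Pi$ the orthogonal projection onto it. For $x\in\mathbb R^3$, write
$$\Pi\Phi(x)=\sum_\alpha\phi_\alpha(x)\frac{(i\omega)^\alpha}{\alpha!}.$$
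By Taylor's formula, $\phi_\alpha(x)-x^\alpha$ and $(I-\Pi)\Phi(x)$ are $O(|x|^5)$. Hence $\phi^h_\alpha(z)=h^{-|\alpha|}\phi_\alpha(hz)$ extends smoothly to $h=0$, where it equals $z^\alpha$.

**Prescribing the derivatives at the origin.** Define $u_h=\sum_\alpha b_\alpha(h)(i\omega)^\alpha/\alpha!\in\mathcal W$ by
$$\langle u_h,(i\omega)^\alpha\rangle=h^{4-|\alpha|}\partial^\alpha p(0).$$
It is polynomial in $h$, and $u_0\ne0$. Consider
$$\nu=\tfrac1{10}\sum_i\delta_{hz_i},\qquad\mu=\sum_iw_i\delta_{hy_i},\qquad\sum_iw_i=1 .$$
The equation $\Pi\int\Phi\,d(\nu-\mu)=\eta h^4u_h$ is equivalent to
$$\tfrac1{10}\sum_i\phi^h_\alpha(z_i)-\sum_iw_i\phi^h_\alpha(y_i)=\eta h^{4-|\alpha|}b_\alpha(h)\quad\text{for all }\alpha. \tag{10}$$

This system holds at $h=\eta=0$, $y=z=z^*$, $w_i=1/10$. Its derivative in $(w,y)$ is onto at that point. Indeed, a linear form annihilating the range corresponds to some $u\in\mathcal U$ with $u(0)=0$ that has zero gradient and a common value at all the $z_i^*$. By Lemma 12 such a $u$ is constant, hence zero.

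The implicit function theorem gives a smooth solution $(w,y)$ of (10) for $(z,h,\eta)$ near $(z^*,0,0)$. Fix a small $\eta>0$ and a product $\mathcal Z$ of small disjoint closed balls around the $z_i^*$, on which $\nabla^2p\succ0$. We choose them small enough that $w_i\ge1/20$ and the covariance of $\sum_iw_i\delta_{y_i}$ is uniformly positive definite on $\mathbb R^3$. Then $R\ge ch$ and $s\le C$.

**Placing the atoms at the minima.** Uniformly in $z\in\mathcal Z$,
$$\int\Phi\,d(\nu-\mu)=\eta h^4u_0+O(h^5). \tag{11}$$
Thus $ch^4\le\varepsilon\le Ch^4$. We also have $\partial^\alpha f(0)=\eta h^{8-|\alpha|}\partial^\alpha p(0)$ exactly, and $\|D^5f\|\le Ch^4$. Since $f(0)=0$,
$$\eta^{-1}h^{-8}f(hx)=p(x)-p(0)+O(h)$$
in $C^2$ on bounded subsets of $\mathbb R^3$. For small $h$, this function is strongly convex on each ball and has an interior minimizer $z_i'(z)$, which depends continuously on $z$. Brouwer's theorem gives $z\in\mathcal Z$ with $z'(z)=z$. Let $\nu^*$ be the corresponding $\nu$.

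**Transverse directions.** If $d>3$, then $f$ depends on $(x_4,\dots,x_d)$ only through its norm. At the atoms, the gradient therefore vanishes and the Hessian is block diagonal, with transverse block $\partial_4^2f\cdot I$. By (11),
$$\partial_4^2f(hz_i)=\eta h^4\langle u_0,-\omega_4^2\rangle+O(h^5).$$
Put $\varpi=\omega_1^2+\omega_2^2+\omega_3^2$. By $O(3)$-invariance, $\Pi(-\omega_4^2)=c_1\varpi+c_2\varpi^2$. The normal equations are
$$15m_2c_1+105m_3c_2=-3m_2,\qquad105m_3c_1+945m_4c_2=-15m_3 .$$
They give $c_2=6m_3/(945m_4-735m_3^2/m_2)$, which is positive because $m_3^2\le m_2m_4$. Finally, $\langle u_0,\varpi\rangle=0$ and $\langle u_0,\varpi^2\rangle=\Delta^2p=240$. So the transverse block is positive definite for small $h$. ∎

### C.3 Proof of Theorem 4

Take $\mu,\nu^*$ from Lemma 13. Let $f^*=f_{\mu,\nu^*}$ and $\varepsilon^*=\|\nu^*-\mu\|$, and let $\mathcal F$ refer to this $\mu$. Choose $\varrho,\lambda>0$ such that $\nabla^2f^*\succeq2\lambda I$ on the closed $\varrho$-ball around each atom $x_i$.

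**Small energy and few outliers force proximity.** We claim that for every $\kappa>0$ there is $\zeta>0$ with the following property. If $X\sim\nu$ and $X^*\sim\nu^*$ satisfy
$$\mathbb P(|X-X^*|>\varrho)\le\zeta,\qquad\mathcal F(\nu)\le\mathcal F(\nu^*)+\zeta, \tag{12}$$
then $\|\nu-\nu^*\|\le\kappa$.

Indeed, $f^*(X)\ge f^*(X^*)$ whenever $|X-X^*|\le\varrho$. So (3) gives
$$\tfrac12\|\nu-\nu^*\|^2\le\zeta-\Big\langle\int\Phi\,d(\nu^*-\mu),\,\xi\Big\rangle,\qquad\xi=\mathbb E\big[(\Phi(X)-\Phi(X^*))\mathbf 1_{|X-X^*|>\varrho}\big].$$
The norm $\|\xi\|\le\|\nu-\nu^*\|+\sqrt L\varrho$ stays bounded by (12), while $|\xi(\omega)|\le2\zeta$ pointwise. Along any sequence with $\zeta\to0$, $\xi$ therefore tends weakly to zero in $L^2(\Lambda)$. The claim follows.

**Invariance of the balls.** By (2), we can choose $\kappa\le\varepsilon^*/4$ so that, whenever $\|\nu-\nu^*\|\le\kappa$ and $\|\mu'-\mu\|\le\kappa$, the witness $f=f_{\mu',\nu}$ satisfies $\nabla^2f\succeq\lambda I$ on the balls and $|\nabla f(x_i)|\le\lambda\varrho/2$. For $|x-x_i|\le\varrho$ and $|u|\le\lambda\varrho/(4L)$, we then have
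$$|x-\gamma\nabla f(x+u)-x_i|\le(1-\gamma\lambda)\varrho+\tfrac12\gamma\lambda\varrho+2\gamma L|u|\le\varrho. \tag{13}$$

Run (1) with target $\mu'$, and couple $X_0$ optimally with $X^*$. Take $\|\mu'-\mu\|\le\kappa$, $W_2(\nu_0,\nu^*)$ and $\sum_n\beta_n^2$ all sufficiently small. By Markov's inequality, the event
$$\mathcal E=\big\{|X_0-X^*|\le\varrho,\ \ \beta_n|U_n|\le\lambda\varrho/(4L)\text{ for all }n\big\}$$
has probability at least $1-\zeta$. By Proposition 1 for the target $\mu'$ and the triangle inequality, $\mathcal F(\nu_n)\le\mathcal F(\nu^*)+\zeta$ for all $n$.

If $|X_n-X^*|\le\varrho$ on $\mathcal E$, the claim gives $\|\nu_n-\nu^*\|\le\kappa$, and (13) gives $|X_{n+1}-X^*|\le\varrho$ on $\mathcal E$. By induction,
$$\|\nu_n-\mu'\|\ge\varepsilon^*-2\kappa\ge ch^4\qquad\text{for all }n .$$

We may take $\mu'=\mu$, or convolve $\mu$ with a sufficiently narrow isotropic Gaussian. The convolution preserves the third central moments and adds a multiple of $I$ to the covariance. It therefore does not increase $s$, and $R$ remains of order $h$. ∎

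## D Algorithms

### D.1 The noisy update

*Proof of Theorem 5.* Here $K$ denotes constants that do not depend on the time indices, and we may assume that $n$ is large. By Proposition 1,
$$\mathcal F(\nu_j)\le C\mathcal F(\nu_m)\quad(m\le j),\qquad\sum_j(D_j+\beta_j^2)\le K .$$
Set $\delta=n^{-1/40}$. If $\|\nu_m-\mu\|\le\delta^4$ for some $m<n$, we are done. Otherwise it suffices to find $m<n$ with
$$V(\nu_m)\le\delta^8,\qquad\mathbb P\big(|\nabla f_m(X_m)|>\delta^7\ \text{ or }\ \lambda_{\min}(\nabla^2f_m(X_m))<-\delta^6\big)\le\delta^4. \tag{14}$$
Such a $\nu_m$ is $\delta$-stationary, and Theorem 3(i) gives $\mathcal F(\nu_n)\le C\mathfrak b(\mu)^2+K\delta^8$.

**Step 1: many times have small $V$.** Cauchy–Schwarz gives $\mathbb E|X_j|\le K\sqrt{j+1}$. Taylor's formula gives $|\mathbb E\nabla f_j(x+\beta_jU_j)-\nabla f_j(x)|\le K\beta_j^2$. Hence
$$\mathbb E|X_{j+1}|^2\le\mathbb E|X_j|^2-2\gamma V(\nu_j)+\gamma^2D_j+K\beta_j^2\sqrt{j+1},$$
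and $\sum_{j<n}V(\nu_j)\le K\sqrt n$. By Lemma 8, $V(\nu_j)\ge-K$. Since $n\delta^8=n^{4/5}$, at least $n^{4/5}/K$ indices $m<n$ satisfy $V(\nu_m)\le\delta^8$.

**Step 2: one of them starts a window with little motion.** Put
$$\tau=\lceil\delta^{-6}\log^2n\rceil,\qquad E_m=\sum_{j=m}^{m+\tau}(D_j+\beta_j^2),\qquad\theta=\frac1{4\gamma\tau}.$$
Then $\sum_mE_m\le K\tau$. For any fixed $K_1$, the inequality $E_m\le\delta^4/(K_1\tau^3)$ fails for only $O(\tau^4\delta^{-4})=O(n^{7/10}\log^8n)$ indices. So it holds for some $m$ from Step 1. Fix this $m$.

Let $K_0\ge\sup_{j,x}\|D^3f_j(x)\|$ be a positive constant, and put $\varrho=\theta/(2K_0)$. Let $\mathcal A$ be the event that $|\tilde X_j-X_m|\le\varrho$ for all $m\le j\le m+\tau$. For $j$ in this window, (2) and Cauchy–Schwarz give
$$\sup_x\|\nabla^2f_j(x)-\nabla^2f_m(x)\|\le K\sqrt{\tau E_m},$$
$$\mathbb E\max_j|\tilde X_j-X_m|^2\le K\tau E_m,\qquad\mathbb E|\nabla f_m(X_m)|^2\le KE_m .$$
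If $K_1$ was chosen large enough, these bounds and Markov's inequality imply
$$\sup_x\|\nabla^2f_j(x)-\nabla^2f_m(x)\|\le\frac\theta2,\qquad\mathbb P(\mathcal A^c)\le\frac{\delta^4}3,\qquad\mathbb P(|\nabla f_m(X_m)|>\delta^7)\le\frac{\delta^4}3. \tag{15}$$

**Step 3: particles at unstable points rarely stay.** Condition on $X_m=x$, where $H=\nabla^2f_m(x)$ has least eigenvalue $-\lambda<-\delta^6$ with unit eigenvector $e$. Condition also on $U_{m+1},\dots,U_{m+\tau}$ and on the component of $U_m$ orthogonal to $e$. The functions $f_j$ are deterministic, so they are unaffected.

Suppose that two values $u,u'$ of $e\cdot U_m$ both produce the event $\mathcal A$. The difference $w_j$ of the two trajectories satisfies
$$w_{m+1}=-\gamma\beta_m(u-u')\bar H_me,\qquad w_{j+1}=(I-\gamma\bar H_j)w_j\quad(m<j<m+\tau).$$
Here $\bar H_j$ is the average of $\nabla^2f_j$ over a segment in $B(x,\varrho)$. By (15), $\|\bar H_j-H\|\le\theta$.

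For large $n$ we have $\theta\le\lambda/4$. Thus $|e\cdot\bar H_me|\ge3\lambda/4$ and $|\bar H_me|\le5\lambda/4$. Since $\gamma\|H\|\le1/3$, we have $\|I-\gamma H\|=1+\gamma\lambda$. Expanding the product,
$$\Big\|\prod_{j=m+1}^{m+\tau-1}(I-\gamma\bar H_j)-(I-\gamma H)^{\tau-1}\Big\|\le\big(\exp(\tfrac14)-1\big)(1+\gamma\lambda)^{\tau-1}\le\tfrac3{10}(1+\gamma\lambda)^{\tau-1}.$$
Therefore
$$2\varrho\ge|w_{m+\tau}|\ge\tfrac38\gamma\beta_m\lambda(1+\gamma\lambda)^{\tau-1}|u-u'| .$$
For large $n$, $(1+\gamma\lambda)^{\tau-1}\ge\exp(\gamma\log^2n/4)$, while $\beta_m\lambda\ge\beta n^{-p}\delta^6$. Hence $|u-u'|\le\delta^4/3$.

Since $e\cdot U_m$ has density at most $1$, the conditional probability of $\mathcal A$ is at most $\delta^4/3$. Together with (15), this proves (14). ∎

### D.2 The particle scheme

We use two published results on gradient descent for a $C^2$ function whose Hessian is bounded by $\ell$, with a constant step smaller than $1/\ell$.

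- If the function is real analytic, every bounded trajectory converges to a critical point [2].
- The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue-null set [15].

*Proof of Theorem 6.* **(i)** Let $\nu^x=\frac1N\sum_i\delta_{x_i}$ and $\mathcal F_N(x)=\mathcal F(\nu^x)$. By (3), $\nabla_{x_i}\mathcal F_N=\nabla f(x_i)/N$ and
$$\nabla^2\mathcal F_N[v,v]=\frac1N\sum_i\nabla^2f(x_i)[v_i,v_i]+\frac1{N^2}\Big\|\sum_iD\Phi(x_i)v_i\Big\|^2. \tag{16}$$
So the scheme is gradient descent with step $N\gamma$, and $\|\nabla^2\mathcal F_N\|\le3L/N$. Assumption **(A)** gives $\sup_x\|D^j\psi(x)\|\le C^jj!$ for $j\ge2$. Hence $\psi$, $\psi*\mu$ and $\mathcal F_N$ are real analytic.

The function $\mathcal F_N$ is also coercive. If $|x_i|\to\infty$, testing against $e^{-t|\cdot-x_i|^2/2}$ gives $\liminf\|\nu^x-\mu\|_t\ge1/N$ for every $t$. Under **(B)**, $\pi$ has infinite mass, so Fatou's lemma gives $\mathcal F_N\to\infty$.

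Every trajectory is therefore bounded. For almost every initialization, it converges to a critical point with positive semidefinite Hessian. Moving a single particle in (16) shows that, at this limit,
$$\nabla f(x_i)=0,\qquad\nabla^2f(x_i)\succeq-\frac LNI\qquad\text{for all }i .$$
If $\varepsilon>0$, the limit is $\delta$-stationary with $\delta^2=L/(N\varepsilon)$. Theorem 3(i) gives
$$\varepsilon\le C\mathfrak b(\mu)+C(1+s^2)N^{-2}\varepsilon^{-2},$$
and hence $\varepsilon\le C\mathfrak b(\mu)+C(1+s^2)^{1/3}N^{-2/3}$.

**(ii)** If $R=0$, Proposition 2 gives convergence from every $\nu_0$. Otherwise let $C$ be the constant in (i), and consider
$$\{\nu_0:\ \mathcal F(\nu_n)<2C\mathfrak b(\mu)^2\text{ for some }n\}.$$
This set is open, because $\nu_0\mapsto\mathcal F(\nu_n)$ is $W_2$-continuous by (2). By (i), it contains almost every $N$-point empirical measure for all large $N$, so it is dense. Since $\mathcal F(\nu_n)$ is non-increasing, the claim follows. ∎

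*Proof of Proposition 7.* The proofs of Theorems 5 and 6(i) use **(B)** in three places: the bound $V(\nu_j)\ge-K$, the boundedness of particle trajectories, and Theorem 3(i). The first two follow from $Q<\infty$ and (2). For the third, use Theorem 3(ii) instead. ∎
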